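\documentclass{amsart}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Nearly minimal nets from boundedly many rotations]{Nearly minimal nets on spheres of all dimensions from a bounded number of random rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every $\tau>0$ there is a number $k_0$, independent of the dimension and of the scale, such that $k\ge k_0$ independent Haar rotations of $S^n$, $n\ge2$, have the following property with probability at least $1-\delta$. For all $0<\epsilon\le1$ at once, the words of length at least $(1+\tau)\log_kV+C$ carry any point to an $\epsilon$-net. Here $1/V$ is the measure of a cap of radius $\epsilon$, and $C$ depends only on $\tau,k,\delta$. No length below $\log_kV$ can work. The scheme of Chakraborty and Narayanan takes $k$ of order $n\ln(1/\epsilon)$. With suitable weights, our net integrates $1$-Lipschitz functions to within $\epsilon$.
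\end{abstract}

\maketitle

\section{Introduction}

This article concerns a simple randomized way to produce an $\epsilon$-net of the unit sphere $S^n$: draw $k$ rotations, form all words of length $l$ in them, and apply these words to one point. Let $\sigma$ be the uniform probability measure on $S^n$, and let $1/V_n(\epsilon)$ be the measure of a cap of geodesic radius $\epsilon$. Comparing volumes shows that $l\ge\log_kV_n(\epsilon)$ is necessary. We prove that this bound is attained up to a factor $1+\tau$ and an additive constant. Neither the number of rotations nor the additive constant depends on $n$ or $\epsilon$.

Alon and Roichman \cite{AR} showed that logarithmically many random elements of a finite group give an expander. Narayanan \cite{Nar} carried this idea to compact Lie groups; see also Hastings and Harrow \cite{HH}. Chakraborty and Narayanan \cite[Theorem 3.15]{CN} treated the sphere with attention to the dimension, and Chakraborty \cite{Ch} extended their work to symmetric spaces. For small $\epsilon$, they use $k=O(n\ln(1/\epsilon)+\ln(1/\delta))$ rotations with their inverses, and $l=O(n\ln(1/\epsilon))$. Their net has $(2k)^l=\epsilon^{-\Theta(n\ln k)}$ points. Thus both the number of rotations and the excess in the exponent grow with $n$ and with $1/\epsilon$.

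For a fixed dense set of generators in a fixed dimension, the Solovay--Kitaev method gives words of polylogarithmic length \cite{Ku,Va}. Logarithmic length follows from a spectral gap. A gap is known for algebraic entries, by Bourgain and Gamburd \cite{BG} and Benoist and de Saxc\'e \cite{BS}. Anshu et al.\ \cite{ABHHT} recently constructed boundedly many generators of $SU(d)$ whose gap is independent of $d$. The arithmetic generators of \cite{LPS,PS} have the best possible gap, which yields a covering at about twice the volumetric length. These gap theorems concern special generators. Whether Haar random generators have a gap is, to our knowledge, open; see \cite{GJS}.

The results are stated below with the numbers they carry in Sections 5 and 6. We write $\cS^l$ for the set of words of length $l$ in the alphabet $\cS$. Inverses are not needed.

\medskip
\noindent{\bf Theorem \ref{main}.}
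\emph{For every $\tau>0$ there is $k_0=k_0(\tau)$ with the following property. Let $k\ge k_0$ and $\delta\in(0,1)$. There is $C_*=C_*(\tau,k,\delta)$ such that, for every $n\ge2$, a set $\cS$ of $k$ independent Haar elements of $SO_{n+1}$ satisfies the following with probability at least $1-\delta$. For all $\epsilon\in(0,1]$, all $x_0\in S^n$ and all integers}
\[l\ge(1+\tau)\log_kV_n(\epsilon)+C_*,\]
\emph{the set $\cS^lx_0$ is an $\epsilon$-net of $S^n$.}

\medskip
\noindent{\bf Corollary \ref{quad}.}
\emph{On the same event, and for the same $\epsilon,x_0,l$, some probability measure supported on $\cS^lx_0$ is within $\epsilon$ of $\sigma$ in $1$-Wasserstein distance.}

\medskip
The net therefore has $O(V_n(\epsilon)^{1+\tau})$ points, where $V_n(\epsilon)\le(\pi/\epsilon)^n$ and the implied constant depends only on $\tau,k,\delta$. This holds for fixed $n$ as $\epsilon\to0$, for fixed $\epsilon$ as $n\to\infty$, and in all intermediate regimes. Adding inverses changes the exponent by a factor $1+1/\log_2k$. In the Gaussian oracle model of \cite{CN}, one draw of $O(kn)$ vectors serves all scales.

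We do not compute $k_0$ or $C_*$. We also do not improve the equal-weight Wasserstein estimate \cite[Theorem 4.14]{CN}. For a fixed symmetric alphabet, such an estimate at all scales and starting points, with $l=O(\ln(1/\epsilon))$, would imply a spectral gap.

The proof builds large families of well separated words. Each round of the construction concatenates old words with a new letter between them, and the difficulty is to finish in a bounded number of rounds. Two tools make this possible.

The first is Proposition \ref{proj}, on the values of polynomials at a random point. It is a relative of the restricted projection theorem of Gan, Guo and Wang \cite{GGW}, which was proved by decoupling. We need polynomial dependence on the degree, so we give an elementary proof. It combines Kaufman's first moment argument \cite{Ka} with submodularity. Submodularity was used for projection problems by B\'enard and He \cite{BH}, and pointwise information by Lutz and Stull \cite{LS}.

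The second tool removes the dependence on $n$. It exposes a Haar matrix along the trajectory of a vector, as in Eberhard and Jezernik \cite{EJ} and Avni, Glazer and Larsen \cite{AGL}. The final mixing step uses Schur orthogonality, in the spirit of Gowers \cite{Go}.

\section{Spherical Harmonics and Random Unit Vectors}

Throughout, $N=n+1\ge3$. The letters $C,c$, without subscripts, denote positive absolute constants that may change from line to line. For unit vectors put
\[d(x,y)=\dist(y,\mathbb Rx)=\sqrt{1-\langle x,y\rangle^2}.\]
This satisfies the triangle inequality, and $d(x,y)\le\min_\pm|x\pm y|\le\sqrt2\,d(x,y)$.

\begin{lem}\label{ball}
Let $\omega$ be uniform on the unit sphere of $\mathbb R^D$, let $\Pi$ be an orthogonal projection of rank $p\ge1$, and let $v$ be a vector.
\begin{itemize}
\item[(a)] If $p=1$ and $D\ge2$, then $\Pb(|\Pi\omega-v|\le r)\le C(r\sqrt D)^{1/2}$.
\item[(b)] If $p\le D-2$, then $\Pb(|\Pi\omega-v|\le r)\le(r\sqrt D)^p$. Also $\Pb(|\Pi\omega|\le r)\ge r^p$ for $r\le1$.
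\item[(c)] If $p=D-2m$ with $m\ge1$ an integer, and $0<\beta\le p/2$, then $\E|\Pi\omega-v|^{-\beta}\le2^m$.
\end{itemize}
\end{lem}

\begin{proof}
For $p<D$, the density of $\Pi\omega$ on the unit ball is
\[\frac{\Gamma(D/2)}{\pi^{p/2}\Gamma((D-p)/2)}(1-|x|^2)^{(D-p)/2-1}.\]
For $p\le D-2$ it is radially nonincreasing and at most $(D/2\pi)^{p/2}$. This gives (b), and also (a) for $D\ge3$. The case $D=2$ is the arcsine law. In (c) the expectation is largest at $v=0$, where it equals $\prod_{i=0}^{m-1}(p+2i)/(p+2i-\beta)$.
\end{proof}

For independent uniform unit vectors $x,y\in\mathbb R^D$, it follows that
\begin{equation}\label{indep}
\E\,d(x,y)^{-1/2}\le C\quad(D\ge2),\qquad \E\,d(x,y)^{-D/4}\le2\quad(D\ge4).
\end{equation}
We measure how close two rotations are by the energy
\[\cE_\beta(u,u')=\int d(ux,u'x)^{-\beta}\,d\sigma(x).\]

\begin{lem}\label{sing}
\emph{(a)} Suppose $W\ge3$, $0<\beta\le N/4$ and $\cE_\beta(u,u')\le e^{\beta W}$. Then, for every real $\lambda$, at least $\lceil\beta/2\rceil$ singular values of $u'-\lambda u$ are $\ge e^{-4W}$.

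\emph{(b)} If $\|u\pm u'\|\ge\eta$ for both signs, then $\cE_{1/2}(u,u')\le C(\sqrt N/\eta)^{1/2}$.
\end{lem}

\begin{proof}
(a) First let $\lambda=\pm1$ and $\eta=e^{-3W}$. Suppose fewer than $\beta/2$ singular values are $\ge\eta$, and let $\Pi$ project onto their right singular vectors. If $|\Pi x|\le\eta$, then $d(ux,u'x)\le3\eta$. Lemma \ref{ball}(b) gives $e^{\beta W}\ge\eta^{\beta/2}(3\eta)^{-\beta}$, which is false.

For general $\lambda$, write $\lambda=\pm|\lambda|$. We have $|(u'-\lambda u)x|\ge|1-|\lambda||\,|x|$, and hence $|(u'\mp u)x|\le2|(u'-\lambda u)x|$. This reduces the claim to the first case.

(b) Let $\xi_\pm$ be top right singular vectors of $u\pm u'$. Then $\sqrt2\,d(ux,u'x)\ge\eta\min_\pm|\langle\xi_\pm,x\rangle|$. Apply Lemma \ref{ball}(b) with $p=1$.
\end{proof}

Let $\pi_j$ be the irreducible representation of $SO_N$ on the spherical harmonics of degree $j$, and let $h_j$ be its dimension. The integers $h_j$ increase strictly, with $h_1=N$ and $2^{\min(j,N-2)}\le h_j\le N^j$. The reproducing kernel is $h_jP_j(\langle x,y\rangle)$, where $P_j$ is the Gegenbauer polynomial with $|P_j|\le P_j(1)=1$.

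For a finitely supported probability measure $\nu$ on $SO_N$, put $\hat\nu(j)=\sum_u\nu(u)\pi_j(u)$ and
\begin{equation}\label{phi}
\phi_j(\nu)=\frac{\|\hat\nu(j)\|_{HS}^2}{h_j}=\sum_{u,u'}\nu(u)\nu(u')\int P_j(\langle ux,u'x\rangle)\,d\sigma(x).
\end{equation}
For a Haar element $g$, Schur orthogonality gives
\begin{equation}\label{schur}
\E\,\phi_j(\nu*\delta_g*\nu')=\phi_j(\nu)\phi_j(\nu').
\end{equation}

\begin{lem}\label{gegen}
Let $t$ be a random variable in $[-1,1]$, let $0<\beta\le(n-1)/2$, and put $\cE=\E(1-t^2)^{-\beta/2}$.
\begin{itemize}
\item[(a)] $\E|P_j(t)|\le C\sqrt n\,h_j^{-\beta/(n-1)}\cE$.
\item[(b)] If $N$ is large enough, $\beta=N/4$ and $\cE\le e^{31\sqrt N}$, then $\E|P_j(t)|\le h_j^{-1/10}$ for all $j\ge1$.
\end{itemize}
\end{lem}

\begin{proof}
Erd\'elyi, Magnus and Nevai \cite{EMN} proved that the orthonormal polynomials $p_j$ for the weight $(1-t^2)^a$, $a\ge0$, satisfy $(1-t^2)^{a+1/2}p_j(t)^2\le C(1+a)$. With $a=(n-2)/2$ this gives $h_jP_j(t)^2(1-t^2)^{(n-1)/2}\le Cn$. Since $|P_j|\le|P_j|^{2\beta/(n-1)}$, we obtain (a).

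For $j\ge N^{3/4}$ we have $\ln h_j\ge cN^{3/4}$, so (b) follows from (a). Let $j<N^{3/4}$. The hypothesis gives $\E e^{Nt^2/8}\le e^{31\sqrt N}$, whence
\[\|t\|_{L^j}\le C\sqrt{(\sqrt N+j)/N}\le CN^{-1/8}.\]
Laplace's formula states that $P_j(t)=\E_\xi(t+\mathrm i\sqrt{1-t^2}\,\xi)^j$, where $\xi$ is a coordinate of a uniform point of $S^{n-1}$. Since $\|\xi\|_{L^j}\le C\sqrt{j/N}$, we get $\E|P_j(t)|\le(CN^{-1/8})^j\le N^{-j/10}$.
\end{proof}

\section{Values of Polynomials at a Random Point}

We use three classical inequalities for a polynomial $f$ of degree at most $q$ with $\max_{[0,1]}|f|=1$; see \cite{BE}.
\begin{itemize}
\item Markov: $|f'|\le2q^2$ on $[0,1]$.
\item Chebyshev: $|f(\mathrm i)|\le C^q$.
\item Remez: for real $f$, the set $\{z\in[0,1]:|f(z)|\le r\}$ has measure at most $4r^{1/q}$.
\end{itemize}
To separate the values of $e^W$ polynomials by Remez's inequality and a union bound, one needs precision $e^{-CqW}$. The next result removes the factor $q$.

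\begin{prop}\label{proj}
Let $q$ be large enough and $W\ge q^{100}$. Let $\cF$ be a nonempty set of at most $e^W$ real polynomials of degree at most $q$. Suppose they are bounded by $1$ on $[0,1]$, and pairwise at least $e^{-W}$ apart in the supremum norm. Then, for $z\in[0,1]$ outside a set of measure $e^{-q}$, there are at least $e^{-W/q}|\cF|$ members of $\cF$ whose values at $z$ are pairwise at least $e^{-13W}$ apart.
\end{prop}

\begin{proof}
Put $m=q^7$, $b=\lceil e^{W/m}\rceil$, $H=\log_b|\cF|$ and $\gamma=3q^2/\ln b$. Then $H\le m$ and $\gamma\le m^{-12}$. By Markov's inequality for polynomials, all derivatives of members of $\cF$ are smaller than $b/2$ in absolute value on $[0,1]$. Let $\mu$ be the uniform measure on $\cF$. Choose $f\sim\mu$ and a uniform $z\in[0,1]$, independently.

A \emph{profile} is a vector $a=(a_0,\dots,a_q)\in\mathbb Z^{q+1}$. Its $j$-th \emph{gap} is $a_j-a_{j+1}$. We call it \emph{admissible} if all $|a_j|\le m^2$. Partition $\cF$ according to the integers
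\[\lfloor b^{a_j}(f^{(j)}(z)+b/2)\rfloor,\qquad0\le j\le q.\]
Let $Q_a$ be the cell containing $f$, and put $I(a)=-\log_b\mu(Q_a)$. The function $I$ is nondecreasing and depends only on the numbers $\max(a_j,-1)$. It vanishes if all $a_j<0$. By Taylor's formula it equals $H$ if all $a_j>m$. Write $\be_j$ for the coordinate vectors and $\partial_jI(a)=I(a+\be_j)-I(a)$.

\smallskip\noindent\emph{Step 1: three inequalities.}
We claim that, with probability at least $1-e^{-2q}$, all admissible profiles satisfy
\begin{gather}
\partial_jI(a)\le1+\gamma,\label{lip}\\
I(a\vee a')+I(a\wedge a')\le I(a)+I(a')+\gamma.\label{sub}
\end{gather}
On the same event, if the $j$-th gap of $a$ is $t\ge2$ and all its other gaps are at most $t-4$, then
\begin{equation}\label{kauf}
I(a)\ge\min\{I(a+\be_{j+1}),\,I(a-2\be_j)+1\}-\gamma.
\end{equation}

Let $B_z(a)$ be the set of polynomials $P$ of degree at most $q$ with $|P^{(i)}(z)|\le b^{-a_i}$ for all $i$. Then $Q_a\subset f+B_z(a)$. For fixed $z$, summing over cells shows that the three ratios
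\[\frac{\mu(Q_a)}{b\,\mu(Q_{a+\be_j})},\qquad
\frac{\mu(Q_a)\mu(Q_{a'})}{\mu(Q_{a\vee a'})\mu(Q_{a\wedge a'})},\qquad
\frac{\mu(f+8B_z(a))}{\mu(Q_a)}\]
have expectations at most $1$, $1$ and $17^{q+1}$, respectively.

We need a fourth ratio. In the situation of \eqref{kauf}, put $\bar a=a-2\be_j$. All gaps of $\bar a$ are at most $t-2$. Divide $[0,1]$ into intervals $T$ of length $b^{2-t}$. Taylor's formula gives $B_z(\bar a)\subset eB_{z'}(\bar a)$ for $z,z'\in T$.

Fix $f$, an interval $T$ and a point $z_T\in T$. Let $X(z)$ be the $\mu$-measure of $f+(B_z(a)\setminus B_z(a+\be_{j+1}))$. A polynomial $f+P$ is counted in $X(z)$ only if
\[|P^{(j)}(z)|\le b^{-a_j}\quad\text{and}\quad|P^{(j+1)}(z)|>b^{-a_{j+1}-1}.\]
As $P^{(j)}$ has at most $q$ intervals of monotonicity, these $z$ have measure at most $2qb^{1-t}=2q|T|/b$. Moreover, $f+P$ is counted somewhere in $T$ only if $P\in eB_{z_T}(\bar a)$, and this set lies in $8B_z(\bar a)$ for every $z\in T$. Hence
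\[\E\frac{bX(z)}{\mu(f+8B_z(\bar a))}\le2q.\]

There are at most $e^{Cq\ln q}$ ratios of these four kinds to consider. With probability at least $1-e^{-2q}$, all of them are at most $e^{q^2}$. This gives \eqref{lip} and \eqref{sub}. It also gives
\[\mu(Q_a)\le e^{q^2}\mu(Q_{a+\be_{j+1}})+e^{2q^2}b^{-1}\mu(Q_{\bar a}),\]
which implies \eqref{kauf}. In Steps 2 and 3 we fix $(f,z)$ in this event.

\smallskip\noindent\emph{Step 2: different derivatives seldom interact.}
By \eqref{sub},
\begin{equation}\label{dim}
\partial_jI(a)\ge\partial_jI(a')-\gamma\qquad\text{if }a\le a'\text{ and }a_j=a'_j.
\end{equation}
Let $\Lambda(s,t)=(s-jt)_{0\le j\le q}$ and $R=3q$. For $|p|\le R$, form $a^\pm_{j,p}$ from $\Lambda(s,t)$ by adding $p$ to entry $j$ and $\pm R$ to every other entry. Put
\[\Omega(s,t)=\sum_{j=0}^q\sum_{|p|\le R}\bigl(\partial_jI(a^-_{j,p})-\partial_jI(a^+_{j,p})+3\gamma\bigr).\]
Each summand is nonnegative by \eqref{dim}. The same inequality shows that
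\begin{equation}\label{osc}
|\partial_jI(a)-\partial_jI(a')|\le\Omega(s,t)
\end{equation}
whenever $a_j=a'_j$ and both profiles are within $R$ of $\Lambda(s,t)$ in the maximum norm. We claim that
\begin{equation}\label{total}
\sum_{2m<s\le12m}\ \sum_{1\le t<20m}\Omega(s,t)\le Cq^3m.
\end{equation}

Write $\be_{\le j}=\be_0+\dots+\be_j$ and $\one=\be_{\le q}$. Put $U_{-1}=0$ and
\[U_j(a)=\sum_{s\in\mathbb Z}\bigl(I(a+s\one+\be_{\le j})-I(a+s\one)\bigr).\]
Then $0\le U_j\le H$, the function $U_j$ depends only on the gaps, and
\begin{equation}\label{tele}
\sum_{s\in\mathbb Z}\partial_jI(a+s\one)=U_j(a)-U_{j-1}(a+\be_j).
\end{equation}
We use only profiles whose gaps are at most $21m$ in absolute value. So each of these sums has at most $m^2$ nonzero terms, and those terms involve only admissible profiles.

For $p\le j$, apply \eqref{sub} to $a+s\one+\be_{\le p}+\be_{\le j}$ and $a+(s+1)\one$, and sum over $s$. The result is
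\[U_p(a+\be_{\le j})-U_p(a)\ge-m^2\gamma.\]
The left side is symmetric in $p$ and $j$. Thus increasing any gap by one lowers any $U_j$ by at most $m^2\gamma$.

Put $u_j(t)=U_j(\Lambda(0,t))$. If all gaps of $a$ lie in $[t-3R,t+3R]$, it follows that
\[u_j(t-3R)-m^3\gamma\le U_j(a)\le u_j(t+3R)+m^3\gamma.\]
This applies to $a^\pm_{j,p}$ and to $a^\pm_{j,p}+\be_j$. Extend the sum over $s$ in \eqref{total} to all integers, using \eqref{dim} for the added terms. Then \eqref{tele} gives
\[\sum_{2m<s\le12m}\Omega(s,t)\le2(2R+1)\sum_{j=0}^q\bigl(u_j(t+3R)-u_j(t-3R)\bigr)+m^4\gamma.\]
For each $j$, the sum over $t$ telescopes and is at most $6RH$. This proves \eqref{total}.

\smallskip\noindent\emph{Step 3: the value retains almost all the information.}
Let $J(s)=I(s,-1,\dots,-1)$. This function is nondecreasing with values in $[0,m]$, so $J(s)-J(s-2)>1/2$ for at most $4m$ integers $s$. By \eqref{total} we can choose $s\in(2m,12m]$ with
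\[J(s)-J(s-2)\le\tfrac12,\qquad\sum_{1\le t<20m}\Omega(s,t)\le Cq^3.\]
By \eqref{sub}, every admissible $a$ with $a_0=s$ satisfies
\begin{equation}\label{unsat}
I(a)-I(a-2\be_0)\le\tfrac12+\gamma.
\end{equation}

Fix $1\le t<20m$, and write $\Lambda=\Lambda(s,t)$ and $\Omega=\Omega(s,t)$. Suppose first that $\Omega\le1/4$. We prove, by induction on $j\ge1$, that $\partial_jI(a)\le\Omega+\gamma$ for every $a$ within $R$ of $\Lambda$ such that $\Lambda_j-q\le a_j<\Lambda_j$.

Given such an $a$, let $a^*$ have $a^*_{j-1}=\Lambda_{j-1}$ and $a^*_j=a_j$, with all other gaps equal to $t-3$. This profile is within $R$ of $\Lambda$, and its gap at $j-1$ is at least $t+1$. Furthermore,
\[I(a^*)-I(a^*-2\be_{j-1})\le\tfrac12+2\gamma<1-\gamma,\]
by \eqref{unsat} if $j=1$ and by the induction hypothesis if $j>1$. So \eqref{kauf} forces $\partial_jI(a^*)\le\gamma$, and \eqref{osc} completes the induction.

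The difference $I(\Lambda(s,t))-I(\Lambda(s,t+1))$ is a sum of at most $q^2$ increments of the kind just bounded. It is therefore at most $q^2(\Omega+\gamma)$. If instead $\Omega>1/4$, it is at most $2q^2\le8q^2\Omega$ by \eqref{lip}. Summing over $t$ gives
\[H-J(s)=I(\Lambda(s,1))-I(\Lambda(s,20m))\le Cq^5.\]
Hence $J(12m)\ge H-Cq^5$. In other words, the grid interval of length $b^{-12m}$ containing $f(z)$ holds the values of at most $b^{Cq^5}\le e^{CW/q^2}$ members of $\cF$.

Outside a set of $z$ of measure $e^{-q}$, this holds for at least half of all $f\in\cF$. Choose one polynomial from every second occupied interval. Since $b^{-12m}\ge e^{-13W}$, the proposition follows.
\end{proof}

\section{Separated Sets of Words}

A \emph{code} $\cU$ is a nonempty set of words of a common length $\ell(\cU)$. Its \emph{entropy} is $H(\cU)=\ln|\cU|$. It is \emph{$(\beta,W)$-separated} if $\cE_\beta(u,u')\le e^{\beta W}$ for all distinct words $u,u'\in\cU$. For a letter $g$, put
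\[\cU[g,q]=\{u_qg\,u_{q-1}g\cdots u_1g:\ u_1,\dots,u_q\in\cU\}.\]
This code has length $q(\ell(\cU)+1)$ and entropy $qH(\cU)$. We call the $u_i$ its \emph{blocks}. In the three lemmas below, the blocks are fixed rotations and $g$ is a Haar element.

\begin{lem}\label{poly}
Let $\cU$ be $(1/2,W)$-separated, with entropy $H\ge2$. Let $N\le W$, and let $q$ be large enough. Assume that either
\[\text{\rm(a)}\ \ q^2H\le W,\qquad\text{or}\qquad\text{\rm(b)}\ \ qH\le W\ \text{ and }\ q^{101}\le W.\]
Then, with probability at least $1-C/W-Ce^{-q}$, the code $\cU[g,q]$ contains a $(1/2,CW)$-separated code. Its entropy is at least $q(H-1)$ in case {\rm(a)}, and at least $q(H-1)-CW/q$ in case {\rm(b)}.
\end{lem}

\begin{proof}
Realize $g$ as $g_1R(z)g_2$. Here $g_1,g_2$ are Haar, $z$ is uniform on $[0,1]$, the three are independent, and $R(z)$ rotates a fixed plane by $2\arctan z$. The matrix
\[G(z)=\tfrac14(1+z^2)g_1R(z)g_2\]
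is a quadratic polynomial in $z$, and $G(\mathrm i)=\xi\zeta^*$. Here $\xi=(x+\mathrm iy)/\sqrt2$ and $\zeta=(x'+\mathrm iy')/\sqrt2$, where $(x,y)$ and $(x',y')$ are independent uniform orthonormal pairs.

Fix $u\in\cU$, and condition on $\xi$ and $x'$. After multiplying $\xi$ by a unimodular number, we may assume $uy\perp x'$. Then $2\operatorname{Re}\zeta^*u\xi=\langle x',ux\rangle+\langle y',uy\rangle$. Lemma \ref{ball}(a) gives $\Pb(|\zeta^*u\xi|<W^{-3})\le C/W$. So, with probability $1-C/W$, at least half of the blocks satisfy $|\zeta^*u\xi|\ge W^{-3}$. We keep only these blocks.

For $u\ne u'$, taking real parts gives
\[\sqrt2\dist(u\xi,\mathbb Cu'\xi)\ge\dist(ux,\operatorname{span}(u'x,u'y))=d(ux,u'x)\,d(y,y_0),\]
where the unit vector $y_0\perp x$ does not depend on $y$. By \eqref{indep}, we have $\E\dist(u\xi,\mathbb Cu'\xi)^{-1/2}\le Ce^{W/2}$. There are at most $e^{2W}$ pairs. Hence all these distances are at least $e^{-7W}$, with probability $1-Ce^{-W}$. Fix $g_1,g_2$ with both properties.

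For a word $w$ made of kept blocks, put $F_w(z)=u_qG(z)\cdots u_1G(z)$. Given $w\ne w'$, let $j$ be the largest index with $u_j\ne u'_j$, and put
\[P=u_jG\cdots u_1G-u_j'G\cdots u_1'G.\]
On $[0,1]$ we have $\|F_w-F_{w'}\|\ge4^{-q}\|P\|$. Also
\[P(\mathrm i)=(\lambda u_j\xi-\lambda'u'_j\xi)\zeta^*,\qquad|\lambda|=\prod_{p<j}|\zeta^*u_p\xi|\ge W^{-3q}\ge e^{-3W},\]
because $q\le\sqrt W$. Chebyshev's inequality now gives $\max_{[0,1]}\|F_w-F_{w'}\|\ge e^{-CW}$.

For a real matrix $A$ and independent uniform unit vectors $v,v'$, Lemma \ref{ball}(b) gives $\Pb(|\langle v',Av\rangle|<r\|A\|)\le2\sqrt{Nr}$. By a union bound over at most $e^{2W}$ pairs, we can fix $v,v'$ so that the polynomials $f_w=\langle v',F_wv\rangle$ are pairwise $e^{-CW}$ apart in the supremum norm. They have degree at most $2q$ and are bounded by $1$.

In case (a), apply Remez's inequality with $r=e^{-6W}$. All values $f_w(z)$ are then $e^{-CW}$ apart, outside a set of $z$ of measure
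\[4e^{2qH-3W/q}\le4e^{-q}.\]
In case (b), Proposition \ref{proj}, with $2q$ and $CW$, gives the same conclusion after an entropy loss of at most $CW/q$.

Finally, keep the words for which $f_w(z)$ has the more common sign. For distinct words among these, $\|w\pm w'\|\ge|f_w(z)\pm f_{w'}(z)|\ge e^{-CW}$. Apply Lemma \ref{sing}(b).
\end{proof}

For the next two lemmas, $N$ exceeds a large absolute constant, $q\le N^{1/4}$, and $K=4^{\sqrt N}$. Fix words $w=u_qg\cdots u_1g$ and $w'=u'_qg\cdots u'_1g$. Write $w_{>j}=u_qg\cdots u_{j+1}g$, and define $w'_{>j}$ similarly. Given unit vectors $x_0,y_0$, put
\begin{gather*}
x_i=u_igx_{i-1},\qquad y_i=u_i'gy_{i-1},\qquad E_i=\operatorname{span}\{x_j,y_j:j<i\},\\
\rho_i=\dist(x_i,E_i),\qquad\rho_i'=\dist(y_i,E_i),\qquad\psi_i=\dist(y_i,E_i+\mathbb Rx_i).
\end{gather*}
Let $\mathscr G_i$ be generated by the vectors $gx_j,gy_j$ with $j<i$. It determines $x_i$, $y_i$, $E_{i+1}$ and $g|_{E_i}$. By invariance of Haar measure,
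\begin{equation}\label{fresh}
gx_i=v_i+\rho_i\omega_i,
\end{equation}
where $v_i$ is $\mathscr G_i$-measurable and $\omega_i$ is conditionally uniform on the unit sphere of $(gE_i)^\perp$.

\begin{lem}\label{expose}
For $i\le q$,
\[\E\rho_i^{-N/4}\le K,\qquad\E(\rho_i')^{-N/4}\le K,\qquad\E[\psi_q^{-N/4}\mid\mathscr G_i]\le K\psi_i^{-N/4}.\]
Consequently, for $0<\beta\le N/4$,
\begin{equation}\label{prop}
\E\,d(wx_0,w'y_0)^{-\beta}\le K\,d(x_0,y_0)^{-\beta}.
\end{equation}
If $j$ is the least index at which the blocks of $w$ and $w'$ differ, then
\begin{equation}\label{energy}
\E\,\cE_\beta(w,w')\le K\,\cE_\beta(u_j,u'_j).
\end{equation}
\end{lem}

\begin{proof}
We have $\rho_{i+1}=\dist(gx_i,u_{i+1}^{-1}E_{i+1})$. Project \eqref{fresh} onto a subspace of $(gE_i)^\perp$ that has codimension $2q+2$ there and is orthogonal to $u_{i+1}^{-1}E_{i+1}$. Lemma \ref{ball}(c) gives
\[\E[\rho_{i+1}^{-N/4}\mid\mathscr G_i]\le2^{q+1}\rho_i^{-N/4}.\]
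By symmetry the same holds for $\rho'$. It also holds for $\psi$. To see this, reveal $gx_i$ first. Then $gy_i$ is a known vector plus $\psi_i$ times a uniform unit vector of $(gE_i+\mathbb Rgx_i)^\perp$, and $\psi_{i+1}$ is its distance to a known subspace of dimension at most $2q+1$. Iterate these bounds, noting that $\rho_0=\rho_0'=1$ and $2^{q(q+1)}\le K$.

Since $\psi_0=d(x_0,y_0)$ and $\psi_q\le d(x_q,y_q)$, Jensen's inequality gives \eqref{prop}. If $x_0$ is uniform, then $a=gx_{j-1}$ is uniform and independent of $g$. Apply \eqref{prop} to $w_{>j},w'_{>j}$ and the vectors $u_ja,u_j'a$. This gives \eqref{energy}.
\end{proof}

The rotations in Lemma \ref{poly} may differ only in a few directions. The next lemma raises the exponent $\beta$, and so raises the number of directions.

\begin{lem}\label{rank}
Let $\cU$ be $(\beta,W)$-separated, where $W\ge\max(N,H(\cU))$ and either $\beta=1/2$ or $32q\le\beta\le N/4$. Fix a code in $\cU[g,q]$ whose words pairwise differ in at least $p\ge1$ blocks. With probability at least $1-e^{-W}$, it is $(\beta',CqW)$-separated, where $\beta'=10^{-3}\min(p\beta,N)$.
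\end{lem}

\begin{proof}
Fix two of its words $w,w'$, and let $x_0$ be uniform and independent of $g$. We shall prove that
\begin{equation}\label{tail}
\Pb(d(wx_0,w'x_0)\le r)\le r^{2\beta'}\qquad\text{for }r\le e^{-CW}.
\end{equation}
This gives $\E\,\cE_{\beta'}(w,w')\le2e^{C\beta'W}$. Markov's inequality and a union bound over at most $e^{2qW}$ pairs then finish the proof. Put $\eta=e^{-4W}$.

\smallskip\noindent\emph{Case $\beta=1/2$.}
Put
\[a_j=gx_{j-1},\qquad\Delta_j=d(u_ja_j,u_j'a_j),\qquad D_j=d(w'_{>j}x_j,wx_0).\]
Then $D_0=d(wx_0,w'x_0)$ and $D_j\le D_{j-1}+\Delta_j$. Also $D_{j-1}=d(w'_{>j}u'_ja_j,\,w_{>j}u_ja_j)$, and $a_j$ is independent of $g$.

Let $\theta=2r^{1/(2q)}$. By \eqref{prop}, we have $D_{j-1}\ge\theta\Delta_j$ for all $j$, except with probability $qK\theta^{N/4}\le r^p$. In that case $D_j\le(2/\theta)D_{j-1}$. So $D_0\le r$ implies
\[\Delta_j\le(2/\theta)^qr=\sqrt r\qquad\text{for all }j.\]

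To bound the probability of this last event, expose only the trajectory $(x_i)$. That is, use \eqref{fresh} with $y_0=x_0$ and $w'=w$. The $\omega_i$ then form a uniformly distributed orthonormal system, and $gE_i=\operatorname{span}(\omega_0,\dots,\omega_{i-1})$.

For each index $j$ at which the blocks differ, let $\xi_j^\pm$ be top right singular vectors of $u_j\pm u'_j$. By Lemma \ref{sing}(a), the inequality $\Delta_j\le\sqrt r$ implies $|\langle\xi_j^\pm,a_j\rangle|\le\sqrt{2r}/\eta$ for one of the signs.

By Lemmas \ref{ball}(c) and \ref{expose}, all the numbers $\rho_{j-1}$ and $\dist(\xi_j^\pm,gE_{j-1})$ are at least $r^{1/16}$, except with probability $CqKr^{N/64}$. Suppose these bounds hold at such an index $j$. By \eqref{fresh} and Lemma \ref{ball}(b), the probability of $\Delta_j\le\sqrt r$ given $\mathscr G_{j-1}$ is then at most
\[C\sqrt{Nr}/(\eta r^{1/8})\le r^{1/4}.\]
There are at least $p$ such indices. The probability in \eqref{tail} is therefore at most $r^p+CqKr^{N/64}+r^{p/4}$, which suffices.

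\smallskip\noindent\emph{Case $\beta\ge32q$.}
Take $y_0=x_0$ and expose both trajectories. Put $\theta=r^{1/16}$ and $\alpha=\lceil\beta/2\rceil\ge16q$. Consider the $\mathscr G_i$-measurable events
\[A_i=\{\psi_i\le\sqrt r,\ \rho_i\ge\theta,\ \rho_i'\ge\theta\}.\]
By Lemma \ref{expose}, the probability that $\psi_q\le r$ while some $A_i$ fails is at most $CqKr^{N/64}$.

On $A_i$ we can write $y_i=\lambda x_i+v+v'$, with $v\in E_i$, $|v'|\le\sqrt r$ and $\theta/2\le|\lambda|\le1/\theta$. Suppose that the blocks $u=u_{i+1}$ and $u'=u'_{i+1}$ differ, and that $A_{i+1}$ also holds. Then some $\lambda'\in\sqrt r\,\mathbb Z$ with $|\lambda'|\le1/\theta$ satisfies
\begin{equation}\label{near}
\dist\bigl((\lambda u'-\lambda'u)gx_i+u'gv,\ E_{i+1}\bigr)\le3\sqrt r.
\end{equation}
There are at most $1/r$ choices of $\lambda'$.

By Lemma \ref{sing}(a), the map $\lambda u'-\lambda'u$ has $\alpha$ singular values $\ge\theta\eta/2$. Restricting it to $(gE_i)^\perp$ and projecting onto $E_{i+1}^\perp$ leaves at least $\alpha-4q\ge\alpha/2$ of them. By \eqref{fresh} and Lemma \ref{ball}(b), the conditional probability of \eqref{near} is at most
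\[\bigl(6\sqrt{Nr}/(\theta^2\eta)\bigr)^{\lceil\alpha/2\rceil}\le r^{\alpha/8}.\]
Hence, on $A_i$, we have $\Pb(A_{i+1}\mid\mathscr G_i)\le r^{\alpha/8-1}\le r^{\alpha/16}$. This applies at $p$ indices. So the probability in \eqref{tail} is at most $CqKr^{N/64}+r^{p\beta/32}$, which again suffices.
\end{proof}

We now combine these lemmas. From here on, $\tau$ is smaller than a suitable absolute constant, and $\cS$ consists of $k$ independent Haar letters.

\begin{prop}\label{codes}
There are positive $k_1,c_1,C_1$, depending only on $\tau$, with the following property. Let $k\ge k_1$, $L\ge L_0(\tau,k)$ and $n\ge2$. With probability at least $1-L^{-1/3}$, there is a code in the first $\lfloor3k/4\rfloor$ letters whose entropy $H$, length $\ell$ and uniform measure $\nu$ satisfy
\begin{gather*}
L/4\le H\le L,\qquad\ell\ln k\le(1+C\tau)H,\\
\phi_j(\nu)\le e^{-H}+h_j^{-c_1}\quad\text{whenever }h_j\ge e^{C_1L}.
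\end{gather*}
\end{prop}

\begin{proof}
Let $\ell_0=\lceil1/\tau\rceil$. Choose $\ell_0$ disjoint alphabets of $\lfloor k/(2\ell_0)\rfloor$ letters each, and let $\cU_0$ be their product. For $k\ge k_1$, its entropy $H_0$ is at least $1/\tau$ and at least $(1-\tau)\ell_0\ln k$. Given distinct $u,u'\in\cU_0$, some letter occurs exactly once in $u$ and not in $u'$. So \eqref{indep} gives $\E\,\cE_{1/2}(u,u')\le C$, and $\E\,\cE_{N/4}(u,u')\le2$ if $N\ge4$.

We shall perform at most $17$ rounds. Each round replaces a code $\cU$ by a code in $\cU[g,q]$, where $g$ is an unused letter and the new entropy is at least $(1-2\tau)qH(\cU)$. Each round increases the ratio $\ell/H$ by a factor at most $(1+\tau)/(1-2\tau)$. This gives the bound on $\ell$.

For the final code, let $\bar\cE_\beta$ be the average of $\cE_\beta$ over distinct pairs. By \eqref{phi},
\[\phi_j(\nu)\le e^{-H}+\E|P_j(t)|,\]
where $t=\langle ux,u'x\rangle$ for a uniform distinct pair $u,u'$ and a uniform $x$. We apply Lemma \ref{gegen} to this $t$, for which $\cE=\bar\cE_\beta$. Fix a large $N_0=N_0(\tau)$, and take $L_0\ge\max(N_0^4,H_0)$.

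\smallskip\noindent\emph{The range $L<N^4$.}
Here $N>N_0$. Perform $17$ rounds. In each, take all of $\cU[g,q]$, with $q=\min(\lfloor N^{1/4}\rfloor,\lfloor L/H(\cU)\rfloor)$. Since $\lfloor N^{1/4}\rfloor^{17}>N^4$, the final entropy lies in $[L/2,L]$.

By \eqref{energy}, $\E\bar\cE_{N/4}\le2K^{17}$. So $\bar\cE_{N/4}\le e^{30\sqrt N+L}$ with probability at least $1-e^{-L}$. The bound on $\phi_j$ follows from Lemma \ref{gegen}(b) if $L\le\sqrt N$, and from Lemma \ref{gegen}(a) otherwise.

\smallskip\noindent\emph{The range $L\ge N^4$.}
Put $q_*=\lfloor N^{1/4}\rfloor$ and $q_\circ=\lfloor N^{1/5}\rfloor$. Let $M=q_*^5q_\circ^4$ if $N\ge N_0$, and $M=1$ otherwise. Put $W=L/M$. Then $W\ge L^{0.48}\ge N$. The code $\cU_0$ is $(1/2,W)$-separated, except with probability $O_{k,\tau}(e^{-W/2})$.

First apply Lemma \ref{poly}(a) seven times, with $q_i=\lfloor\sqrt{W/H_{i-1}}\rfloor$, where $H_i$ is the entropy after round $i$. The separation parameter is multiplied by $C$ each time. Since $W/H_i$ is comparable to $\sqrt{W/H_{i-1}}$, the ratio $W/H_7$ has order $W^{1/128}$, with constants depending on $k$ and $\tau$. For large $L_0$ we may therefore apply Lemma \ref{poly}(b) with $q_8=\lfloor W/H_7\rfloor$.

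We obtain a $(1/2,CW)$-separated code with entropy in $[W/2,W]$. The failure probability so far is $O_{k,\tau}(1/W)$. If $N<N_0$ we stop here, and Lemma \ref{gegen}(a) with $\beta=1/2$ finishes the proof.

Let $N\ge N_0$. Next apply Lemma \ref{rank} five times, once with $q=q_*$ and then four times with $q=q_\circ$. Each time take $p=\lceil\tau q\rceil$, and choose the code greedily, as in the Gilbert--Varshamov bound. A word has at most $2^q|\cU|^{p-1}$ words within block distance $p-1$. So the new entropy is at least
\[(1-\tau)qH(\cU)-q\ge(1-2\tau)qH(\cU).\]
After the first of these rounds, $\beta\ge c\tau N^{1/4}\ge32q_\circ$. Each later round multiplies $\beta$ by at least $c\tau N^{1/5}$, until it reaches $10^{-3}N$. As $1/4+4/5>1$, this value is reached when $N_0$ is large. The resulting code is $(10^{-3}N,\,Cq_*q_\circ^4W)$-separated, except with probability $5e^{-W}$.

Finally, perform four rounds taking all of $\cU[g,q_*]$. The entropy is now in $[L/4,L]$. Since $N\le2q_*^4$, inequality \eqref{energy} gives
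\[\E\bar\cE_{10^{-3}N}\le K^4\exp(CNq_*q_\circ^4W)\le e^{CL}.\]
Markov's inequality and Lemma \ref{gegen}(a) give the bound on $\phi_j$. The failure probabilities add up to at most $L^{-1/3}$ when $L_0$ is large.
\end{proof}

\section{Hausdorff Distance}

A subset of $S^n$ is an \emph{$\epsilon$-net} if its Hausdorff distance from $S^n$, in the geodesic metric, is at most $\epsilon$. We need two facts about caps:
\begin{equation}\label{caps}
V_n(\lambda\epsilon)\le\lambda^{-n}V_n(\epsilon)\quad(0<\lambda\le1),\qquad\ln V_n(1)\ge n/7.
\end{equation}
The first follows from $\sin\lambda t\ge\lambda\sin t$. The second follows from the bound $\sigma\{x_1\ge t\}\le e^{-Nt^2/2}$ of \cite[Lemma 2.2]{Ba}.

\begin{thm}\label{main}
For every $\tau>0$ there is $k_0=k_0(\tau)$ with the following property. Let $k\ge k_0$ and $\delta\in(0,1)$. There is $C_*=C_*(\tau,k,\delta)$ such that, for every $n\ge2$, a set $\cS$ of $k$ independent Haar elements of $SO_{n+1}$ satisfies the following with probability at least $1-\delta$. For all $\epsilon\in(0,1]$, all $x_0\in S^n$ and all integers $l\ge(1+\tau)\log_kV_n(\epsilon)+C_*$, the set $\cS^lx_0$ is an $\epsilon$-net of $S^n$.
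\end{thm}

\begin{proof}
It suffices to treat small $\tau$ and to prove the result with $1+C\tau$ in place of $1+\tau$. The constants $c_2,c_3,C_2,r_0,r_1,r_2$ below depend only on $\tau$. We reserve $r_1+2r_2$ letters
\[g_1,\dots,g_{r_1},\qquad a_1,\dots,a_{r_2},\qquad b_1,\dots,b_{r_2}\]
from the last quarter of $\cS$. This requirement and $k_0\ge k_1$ determine $k_0$. The thresholds $L_1,l_0,v_0$ depend only on $\tau,k,\delta$.

Let $L$ range over the numbers $2^iL_1$, $i\ge0$. For large $L_1$, Proposition \ref{codes} supplies codes $\cU_L$ for all these $L$, with probability at least $1-\delta/5$. Fix such codes, depending only on the first $\lfloor3k/4\rfloor$ letters. Let $H_L$ be their entropies and $\nu_L$ their uniform measures. Put
\[\nu_{L,r}=\nu_L*\delta_{g_1}*\cdots*\nu_L*\delta_{g_r}.\]
Taking expectations over the $g_i$, identity \eqref{schur} gives
\begin{equation}\label{power}
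\E\phi_j(\nu_{L,r})\le(e^{-H_L}+h_j^{-c_1})^r\qquad\text{if }h_j\ge e^{C_1L}.
\end{equation}

\smallskip\noindent\emph{Step 1: low degrees.}
Put $c_2=\min(c_1,1/(8C_1))$ and $r_0=\lceil24/c_2\rceil$. Suppose $e^{C_1L}\le h_j<e^{2C_1L}$. For $r=r_0$, the right side of \eqref{power} is at most $(2h_j^{-c_2})^{r_0}\le h_j^{-12}$. Therefore
\[\Pb(\|\hat\nu_{L,r_0}(j)\|>h_j^{-4})\le h_j^{-3}.\]
The $h_j$ are distinct integers. So, for large $L_1$, none of these events occurs, except with probability $\delta/5$.

Only finitely many pairs $(n,j)$ with $j\ge1$ have $h_j<e^{C_1L_1}$. Let $\mu$ be uniform on the first three letters $s_1,s_2,s_3$. If $\|\hat\mu(j)\|=1$, then $s_1^{-1}s_2$ and $s_1^{-1}s_3$ fix a common nonzero vector of $\pi_j$. This has probability zero, because two independent Haar elements almost surely generate a dense subgroup of $SO_N$ \cite{Au}. Hence there is $l_0$, independent of $n$, such that $\|\hat\mu(j)\|^{l_0}\le h_j^{-4}$ for all these $j$, except with probability $\delta/5$.

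Let $\lambda_L$ be the convolution of $\mu^{*l_0}$ with all the $\nu_{L',r_0}$, $L'<L$. Each factor has operator norm at most $1$ in every degree. Thus
\begin{equation}\label{low}
\|\hat\lambda_L(j)\|\le h_j^{-4}\qquad\text{if }j\ge1\text{ and }h_j<e^{C_1L}.
\end{equation}
Since $\ell(\cU_{L'})+1\le4L'/\ln k$, the words of $\lambda_L$ have a common length at most $l_0+4r_0L/\ln k$.

\smallskip\noindent\emph{Step 2: most pairs of points.}
For each integer $v\ge\max(v_0,n/7)$, define $\epsilon_v$ by $V_n(\epsilon_v)=e^v$. Choose $L$ and $r$ so that
\[\frac{\tau v}{8r_0}<L\le\frac{\tau v}{4r_0},\qquad r=\Bigl\lceil\frac{(1+\tau)v}{H_L}\Bigr\rceil.\]
Then $r_0\le r\le r_1:=\lceil64r_0/\tau\rceil$. The measure $\nu=\lambda_L*\nu_{L,r}$ is supported on words of a common length
\begin{equation}\label{length}
l_v\le(1+C\tau)v/\ln k+l_0+r_1.
\end{equation}

Expand $e^v$ times the indicator of $\{\dist(x,y)\le\epsilon_v\}$ as $\sum_j\kappa_jh_jP_j(\langle x,y\rangle)$. Here $\kappa_0=1$, $|\kappa_j|\le1$ and $\sum_j\kappa_j^2h_j=e^v$. In $L^2(\sigma\times\sigma)$ we then have
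\[F(x,y):=e^v\nu\{w:\dist(wx,y)\le\epsilon_v\}=\sum_j\kappa_jh_j\sum_w\nu(w)P_j(\langle wx,y\rangle).\]
The terms of this series are orthogonal. The $j$-th term is bounded pointwise by $h_j\|\hat\nu(j)\|$, and its squared norm is $\kappa_j^2h_j\phi_j(\nu)$.

By \eqref{low}, the terms with $h_j<e^{C_1L}$ add up to at least $1-\sum_{h\ge3}h^{-3}>1/2$ at every point. The remaining terms have total squared norm at most
\[Y_v=\sum_{h_j\ge e^{C_1L}}\kappa_j^2h_j\phi_j(\nu_{L,r}).\]
So the set $Z_v=\{F=0\}$ has measure at most $4Y_v$. Since $c_1r\ge3$, inequality \eqref{power} gives
\[\E Y_v\le2^{r}\Bigl(e^{v-rH_L}+\sum_{h_j\ge e^{C_1L}}h_j^{-2}\Bigr)\le2^{r_1}(e^{-\tau v}+2e^{-C_1L})\le\tfrac14e^{-2c_3v},\]
for a suitable $c_3>0$ and large $v_0$. Except with probability $\sum_{v\ge v_0}e^{-c_3v}\le\delta/5$, it follows that $(\sigma\times\sigma)(Z_v)\le e^{-c_3v}$ for all these $v$.

\smallskip\noindent\emph{Step 3: all pairs of points.}
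By \eqref{caps} and a packing argument, $S^n$ has a $\tau\epsilon_v$-net $X_v$ with at most $(2/\tau)^ne^v\le e^{C_2v}$ points. The letters $a_i,b_i$ have not been used yet. For fixed $x,y$, the pairs $(a_ix,b_i^{-1}y)$ are independent and uniform. So they all lie in $Z_v$ with probability at most $e^{-c_3r_2v}$.

Take $r_2=\lceil(2C_2+1)/c_3\rceil$, and take a union bound over $x,y\in X_v$ and over $v$. Except with probability $\sum_{v\ge v_0}e^{-v}\le\delta/5$, every such pair $x,y$ has an index $i$ and a word $w$ of length $l_v$ with $\dist(b_iwa_ix,y)\le\epsilon_v$.

Rotations are isometries. Hence $\cS^{l_v+2}x_0$ is a $(1+2\tau)\epsilon_v$-net for every $x_0\in S^n$. As $x_0$ is arbitrary, the same holds for all greater lengths.

Now let $\epsilon\le1$, and take $v=\max(v_0,\lceil\ln V_n(\epsilon)+2\tau n\rceil)$, with $v_0$ an integer. By \eqref{caps},
\[v\ge n/7,\qquad(1+2\tau)\epsilon_v\le\epsilon,\qquad v\le(1+14\tau)\ln V_n(\epsilon)+v_0+1.\]
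Together with \eqref{length}, this proves the theorem.
\end{proof}

\section{Wasserstein Distance}

The $1$-Wasserstein distance $W_1$ between two probability measures on $S^n$ is the least expected geodesic distance over all their couplings.

\begin{cor}\label{quad}
On the event of Theorem \ref{main}, and for $\epsilon,x_0,l$ as there, some probability measure $\nu$ supported on $\cS^lx_0$ satisfies $W_1(\sigma,\nu)\le\epsilon$. In particular, $|\int f\,d\sigma-\int f\,d\nu|\le\epsilon$ for every $1$-Lipschitz function $f$.
\end{cor}

\begin{proof}
Send each point of $S^n$ to a nearest point of $\cS^lx_0$, breaking ties in a fixed order. Let $\nu$ be the image of $\sigma$ under this map. No point moves by more than $\epsilon$.
\end{proof}

\section{Conclusion}

A number of random rotations depending only on $\tau$ generates, in every dimension $n\ge2$ and at every scale $\epsilon\le1$, a net whose size is within the exponent $1+\tau$ of the volumetric bound. The proof singles out particular words, but the algorithm need not find them, since it outputs all words of the given length. Evaluation on this net minimizes a $1$-Lipschitz function to within $\epsilon$, and Voronoi weights integrate it to the same accuracy.

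Our argument does not decide whether two rotations suffice uniformly in $n$. Nor does it give the exponent $1+o(1)$ for a fixed $k$, or the Wasserstein bound with equal weights.

\begin{thebibliography}{99}
\bibitem{AR} N. Alon and Y. Roichman, \emph{Random Cayley graphs and expanders}, Random Structures Algorithms 5 (1994).
\bibitem{ABHHT} A. Anshu, S. Balasubramanian, J. Haferkamp, A. W. Harrow and X. Tan, \emph{Depth-1 expanders on the unitary group and applications}, arXiv:2609.01605.
\bibitem{Au} H. Auerbach, \emph{Sur les groupes lin\'eaires born\'es (III)}, Studia Math. 5 (1934).
\bibitem{AGL} N. Avni, I. Glazer and M. Larsen, \emph{Fourier and small ball estimates for word maps on unitary groups}, arXiv:2402.11108.
\bibitem{Ba} K. Ball, \emph{An elementary introduction to modern convex geometry}, in Flavors of Geometry, Cambridge Univ. Press, 1997.
\bibitem{BH} T. B\'enard and W. He, \emph{Multislicing and effective equidistribution for random walks on some homogeneous spaces}, arXiv:2409.03300.
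\bibitem{BS} Y. Benoist and N. de Saxc\'e, \emph{A spectral gap theorem in simple Lie groups}, Invent. Math. 205 (2016).
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.
\bibitem{BG} J. Bourgain and A. Gamburd, \emph{A spectral gap theorem in $SU(d)$}, J. Eur. Math. Soc. 14 (2012).
\bibitem{Ch} S. Chakraborty, \emph{Random $\epsilon$-cover on compact symmetric space}, arXiv:2304.07622.
\bibitem{CN} S. Chakraborty and H. Narayanan, \emph{Generating an equidistributed net on a unit $n$-sphere using random rotations}, arXiv:1812.01845.
\bibitem{EJ} S. Eberhard and U. Jezernik, \emph{Babai's conjecture for high-rank classical groups with random generators}, arXiv:2005.09990.
\bibitem{EMN} T. Erd\'elyi, A. P. Magnus and P. Nevai, \emph{Generalized Jacobi weights, Christoffel functions, and Jacobi polynomials}, SIAM J. Math. Anal. 25 (1994), 602--614.
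\bibitem{GJS} A. Gamburd, D. Jakobson and P. Sarnak, \emph{Spectra of elements in the group ring of $SU(2)$}, J. Eur. Math. Soc. 1 (1999).
\bibitem{GGW} S. Gan, S. Guo and H. Wang, \emph{A restricted projection problem for fractal sets in $\mathbb R^n$}, arXiv:2211.09508.
\bibitem{Go} W. T. Gowers, \emph{Quasirandom groups}, Combin. Probab. Comput. 17 (2008).
\bibitem{HH} M. B. Hastings and A. W. Harrow, \emph{Classical and quantum tensor product expanders}, Quantum Inf. Comput. 9 (2009).
\bibitem{Ka} R. Kaufman, \emph{On Hausdorff dimension of projections}, Mathematika 15 (1968).
\bibitem{Ku} G. Kuperberg, \emph{Breaking the cubic barrier in the Solovay--Kitaev algorithm}, arXiv:2306.13158.
\bibitem{LPS} A. Lubotzky, R. Phillips and P. Sarnak, \emph{Hecke operators and distributing points on the sphere I}, Comm. Pure Appl. Math. 39 (1986).
\bibitem{LS} N. Lutz and D. M. Stull, \emph{Projection theorems using effective dimension}, Proc. MFCS 2018.
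\bibitem{Nar} H. Narayanan, \emph{On the distribution of random words in a compact Lie group}, arXiv:1804.07146.
\bibitem{PS} O. Parzanchevski and P. Sarnak, \emph{Super-Golden-Gates for $PU(2)$}, arXiv:1704.02106.
\bibitem{Va} P. P. Varj\'u, \emph{Random walks in compact groups}, arXiv:1209.1745.
\end{thebibliography}

\end{document}
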